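# High dimensional PCA: the smallest gap attainable with $q$ candidate models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating the number of spikes of a covariance matrix when the dimension $p$ grows in proportion to the sample size $n$. Chakraborty, Mukherjee and Chakrabarti (2020) modified the penalty of AIC so that it is weakly consistent for fixed spikes anywhere above the Baik–Ben Arous–Péché (BBP) threshold. A criterion that compares the models with $0,1,\dots,q$ spikes sees only the $q$ largest sample eigenvalues and the trace. We ask how far the gap between the smallest spike and the threshold can be lowered by any rule based on these statistics.

We answer this for Gaussian data with unknown noise level, at most $K$ spikes ($K$ fixed), and $K\le q=o(p)$. Suppose every spike is at least $1+\sqrt{p/n}+\delta_n$, where $\delta_n$ may be negative. If $q$ is bounded, a uniformly weakly consistent rule exists if and only if $n^{1/3}\delta_n\to+\infty$. This condition is also necessary for the minimiser of any AIC-type criterion with a non-random penalty, however many models it compares. If $q\to\infty$, however slowly, such a rule exists if and only if $\liminf (n/q)^{1/3}\delta_n\ge0$. Thus the scores of $q$ models can count spikes down to $o((q/n)^{1/3})$ below the threshold, and no further. For $K=1$ we find the exact limit of the minimax error at this boundary.

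## 1 Introduction

In the spiked model of Johnstone (2001), all but $k$ eigenvalues of the population covariance matrix are equal. Estimating $k$ amounts to choosing the number of principal components. When $p/n\to c$, a spike separates a sample eigenvalue from the bulk only if it exceeds $1+\sqrt c$ times the noise level (Baik, Ben Arous and Péché, 2005).

Bai, Choi and Fujikoshi (2018) showed that AIC is consistent only when the smallest spike exceeds this threshold by a definite gap. Chakraborty, Mukherjee and Chakrabarti (2020) retuned the penalty. They obtained strong consistency for any prescribed positive gap with $o(p)$ candidate models, and weak consistency for all fixed spikes above the threshold with a bounded number of candidate models.

Their limit on the number of candidate models looks like a technical device. We show that, for Gaussian data with a bounded number of spikes, it determines how far their results can be improved. We let the gap $\delta_n$ depend on $n$, allow it to be negative, and ask for weak consistency uniformly over all spikes that respect it. Our contributions are the following.

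1. No retuning of a non-random penalty can handle a gap of order $n^{-1/3}$. Neither can any other use of a bounded number of scores.
2. With $q\to\infty$ and $q=o(p)$, a different use of the same scores counts spikes at the threshold, and down to $o((q/n)^{1/3})$ below it. No rule based on these scores goes further.
3. At the boundary we bound the minimax error from both sides. The bounds coincide when there is at most one spike.

The main difficulty is the lower bound in item 2. When the spike tends to the threshold, the full spectrum distinguishes it from noise, so contiguity of the two spectra is not available. We must show that nearly all of this information is lost, in total variation, when only the top $q$ eigenvalues and the trace are kept.

Section 2 gives the setup and reviews earlier work. Section 3 states the results and explains the ideas. Section 4 concludes, and the proofs are in the Appendix.

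## 2 Problem setup and earlier work

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. $N_p(0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ has eigenvalues
$$\tau\lambda_1\ge\dots\ge\tau\lambda_k>\tau=\dots=\tau .$$
The noise level $\tau$, the spikes $\lambda_j$ and the eigenvectors are unknown. We assume
$$c_n:=p/n\to c\in(0,\infty),\tag{C1}$$
$$0\le k\le K\quad\text{for a fixed known }K\ge1.\tag{C2}$$
Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $\mathbf S=n^{-1}\sum_i\mathbf X_i\mathbf X_i^T$, and put $\bar l_j=(p-j)^{-1}\sum_{i>j}l_i$. An *AIC-type criterion* gives the model with $j$ spikes the score
$$\mathrm{IC}_j=n\sum_{i\le j}\log l_i+n(p-j)\log\bar l_j+\mathrm{pen}_n(j),$$
where the penalty is non-random.

The differences between $\mathrm{IC}_0,\dots,\mathrm{IC}_q$ are functions of $(l_1,\dots,l_q,\operatorname{tr}\mathbf S)$. The same holds for the quasi-AIC scores used when $p>n$. Conversely, $\mathrm{IC}_{j-1}-\mathrm{IC}_j$ is strictly increasing in $l_j/\bar l_j\ge1$. So for $q\ge K$ the scores determine $l_1/\bar l_K,\dots,l_q/\bar l_K$.

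We call any measurable function of $(l_1,\dots,l_q,\operatorname{tr}\mathbf S)$ with values in $\{0,\dots,K\}$ a *rule of depth $q$*. Let $\mathcal C_n(\delta)$ be the set of $\boldsymbol\Sigma$ satisfying (C2) for which either $k=0$ or
$$\lambda_k\ge1+\sqrt{c_n}+\delta .$$
There is no upper bound on $\lambda_1$. The minimax error at depth $q$ is
$$R_n(q,\delta)=\inf_{\hat k\text{ of depth }q}\ \sup_{\boldsymbol\Sigma\in\mathcal C_n(\delta)}\mathbb P_{\boldsymbol\Sigma}(\hat k\ne k).$$
It is non-increasing in both $q$ and $\delta$.

### 2.1 Above the threshold

Hu, Zhang, Guo and Zhu (2020) also tune the penalty of AIC to approach the threshold, and they allow $k$ to grow. Passemier and Yao (2014) obtain weak consistency for fixed supercritical spikes from a bounded number of eigenvalue spacings. These results, like those in the Introduction, keep the spikes away from the threshold as $n$ grows.

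### 2.2 At and below the threshold

For a fixed subcritical spike, Onatski, Moreira and Hallin (2013) showed that the spiked and null spectra are contiguous, and found the likelihood ratio. It is governed by $\sum_i\log(z-l_i)$ for a point $z$ to the right of the bulk, and its power tends to one as the spike approaches the threshold. Dobriban (2017) and Jung, Chung and Lee (2023) develop such linear statistics further. For Wigner matrices, Johnstone, Klochkov, Onatski and Pavlyshyn (2021) find the null law of the likelihood ratio near the threshold. All these procedures use the entire spectrum.

The closest work is that of Gaudreau Lamarre (2025). He shows that the number of spikes within $O(n^{-1/3})$ of the threshold can be recovered from the infinite limiting point process at the edge, by averaging over scales. His Question 2.12 asks how many eigenvalues are needed to detect a critical spike.

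Theorem 3.1 answers that question for the leading eigenvalues of a real Wishart matrix, in the minimax sense and with convergence in probability in place of almost sure convergence. Any diverging number suffices, and no bounded number does. To our knowledge, the boundary $(q/n)^{1/3}$ and the error at this boundary are new.

## 3 Main ideas and results

### 3.1 The smallest gap

**Theorem 3.1.** *Assume (C1) and (C2). Let $K\le q_n=o(p)$, and let $\delta_n$ be any real sequence.*

*(i) If $q_n$ is bounded, then $R_n(q_n,\delta_n)\to0$ if and only if $n^{1/3}\delta_n\to+\infty$.*

*(ii) If $q_n\to\infty$, then $R_n(q_n,\delta_n)\to0$ if and only if $\liminf\,(n/q_n)^{1/3}\delta_n\ge0$.*

Part (i) also limits criteria that compare many models.

**Corollary 3.2.** *Assume (C1) and (C2). Let $\hat k$ minimise an AIC-type or quasi-AIC score with any non-random penalty, over any set of candidates containing $0$ and $1$, with ties going to the smaller model. If $\sup_{\mathcal C_n(\delta_n)}\mathbb P(\hat k\ne k)\to0$, then $n^{1/3}\delta_n\to+\infty$.*

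In particular, the zero-gap consistency of Chakraborty et al. (2020) cannot be made uniform by any choice of non-random penalty. By part (ii), the scores do contain the necessary information once their number diverges. It is lost by taking their minimiser.

### 3.2 The error at the boundary

Put $b_n=(1+\sqrt{c_n})^2$, and define a scale and an edge coordinate by
$$\phi_n=\Big(\frac{3\pi b_nq_n}{2p}\Big)^{1/3},\qquad y(x)=\frac{x-b_n}{\sqrt{c_n}\,\phi_n^2}.\tag{3.1}$$
In this coordinate the top $q_n$ noise eigenvalues fill approximately $[-1,0]$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *Assume (C1) and (C2), $q_n\to\infty$ and $q_n=o(p)$. Suppose $\delta_n=-(\beta+o(1))\sqrt{c_n}\,\phi_n$ with $\beta\in(0,\infty)$, and let*
$$\sigma^2=\sigma(\beta)^2=\tfrac14\log(1+\beta^{-2}).$$
*Then $R_n=R_n(q_n,\delta_n)$ satisfies*
$$\Phi\Big(-\frac\sigma2\Big)\le\liminf R_n\le\limsup R_n\le\min(K,2)\,\Phi\Big(-\frac\sigma2+\frac{(K-1)\log2}{2\sigma}\Big).$$
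*In particular, if $K=1$, then*
$$R_n\to\Phi\Big(-\tfrac14\sqrt{\log(1+\beta^{-2})}\Big).$$

For every fixed $K$, both bounds are $\beta^{1/16+o(1)}$ as $\beta\to0$. In the other direction, monotonicity gives $\liminf R_n\ge1/2$ when $\delta_n/\phi_n\to-\infty$.

### 3.3 The estimator

A spike at $1+\sqrt{c_n}(1-\alpha\phi_n)$ raises the number of eigenvalues above the level $y$ by an amount whose local average tends to
$$\xi_\alpha(y)=\frac1\pi\arg\big(\alpha+\sqrt{y+\mathrm i0}\big).\tag{3.2}$$
We set $\xi_{-\infty}=1$. A critical spike therefore adds half an eigenvalue at every negative level. The noise in these counts is only logarithmically correlated, so averaging over many scales reveals the half.

For $\alpha\ge0$ and $-1\le y\le0$, define
$$J(\alpha)=\frac12\log\coth\frac{\operatorname{arsinh}\alpha+\operatorname{arsinh}\beta}{2},\qquad f_\beta(y)=\operatorname{artanh}\sqrt{\frac{1+y}{1+\beta^2}},$$
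and let $f_\beta=0$ to the left of $-1$. Let
$$G_\beta(y)=\begin{cases}f_\beta(y),&y\le0,\\ J(0)+J(\sqrt y),&y>0.\end{cases}$$
This function is continuous, since $f_\beta(0)=2J(0)$. Its second branch gives large outliers less weight, in such a way that every spike at or above the threshold contributes exactly $J(0)$ in the limit.

Take a smooth approximation $G$ of $G_\beta$, specified in Section 5.2, and compute
$$W=\sum_{i\le q}G\big(y(l_i/\bar l_K)\big).$$
Let $\mathrm{med}_n$ be the median of $W$ when $\boldsymbol\Sigma=\mathbf I$. Our estimator is
$$\hat k=\text{the element of }\{0,\dots,K\}\text{ nearest to }(W-\mathrm{med}_n)/\sigma^2.\tag{3.3}$$
It is a function of the scores $\mathrm{IC}_0,\dots,\mathrm{IC}_q$.

### 3.4 The idea of the lower bound

A mixture of one-spike models is approximately the null law tilted by $\det(z-\mathbf S)^{-1/2}$, with a small change in the noise level. We construct a vector field that moves only the unobserved eigenvalues and preserves the trace. It removes all of the tilt except a part close to $\exp\sum_if_\beta(y(l_i))$, at a cost of $O(1/q)$ in total variation. What remains is a Gaussian shift problem with variance close to $\sigma^2$.

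Several tools are borrowed. Lemma 5.1 adapts the moment argument of Bourgade, Mody and Pain (2022), and Lemma 5.3 follows the method of Johansson (1998). Changes of variables for eigenvalue densities were developed by Shcherbina (2014) and by Bekerman, Figalli and Guionnet (2015). The determinant identity in Lemma 5.5 is standard; see Benaych-Georges and Nadakuditi (2011). The Gaussian vector in Lemma 5.8 is a familiar device for spherical integrals (Guionnet and Maïda, 2005).

## 4 Conclusion

For Gaussian data with a bounded number of spikes, a penalised minimiser needs a positive gap much larger than $n^{-1/3}$ to be uniformly consistent. The scores of $q$ models, with $q\to\infty$ and $q=o(p)$, allow exactly the negative gaps of size $o((q/n)^{1/3})$.

The gain is asymptotic and comes slowly: for $K=1$ and $\beta=0.01$, the limiting error is still about $0.22$. We have not treated almost sure convergence or non-Gaussian data, and we report no simulations.

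## 5 Appendix

### 5.1 Preparatory lemmas

From now on we write $c$ for $c_n$, and put $a=(1-\sqrt c)^2$, $b=(1+\sqrt c)^2$ and $N=\min(n,p)$. In this subsection $\phi$ is any sequence with $\phi\to0$ and $n\phi^3\to\infty$. The number $q\asymp n\phi^3$ and the map $y(\cdot)$ are given by (3.1), and $x(\cdot)$ is the inverse of $y(\cdot)$. Put
$$d(x)=|x-b|+\phi^2,\qquad w_0=b+\mathrm i\phi^2 .$$
Constants $C$ do not depend on $n$, and $n$ is taken large. Sums over $i$ run over the $N$ non-zero eigenvalues, and $T_g=\sum_ig(l_i)$.

Let $\mathbb P_0$ be the law under $\boldsymbol\Sigma=\mathbf I$. We use two classical facts about it. First, the non-zero eigenvalues have density proportional to
$$\prod_{i<j}|l_i-l_j|\prod_il_i^{(|n-p|-1)/2}e^{-nl_i/2}.$$
Second, $l_1=b+O_P(n^{-2/3})$ (Johnstone, 2001, Theorem 1.1). Hence
$$y(l_1)\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{5.1}$$

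Let $\varsigma(dx)=(2\pi)^{-1}\sqrt{(b-x)(x-a)}\,dx$ on $[a,b]$. With $\Delta(w)=\sqrt{w-a}\sqrt{w-b}$, its Stieltjes transform is
$$m(w)=\int\frac{\varsigma(dx)}{w-x}=\tfrac12\big(w-1-c-\Delta(w)\big).$$
For $w=x(y)$ with $y$ bounded,
$$\Delta(w)\sim2\sqrt c\,\phi\sqrt y,\qquad m(w)=\sqrt c\,\big(1-\phi\sqrt y+O(\phi^2)\big),\qquad \varsigma(dx)\sim\frac{c\phi^3}{\pi}\sqrt{(-y)_+}\,dy.\tag{5.2}$$
Define
$$\langle F\rangle=\sum_il_iF(l_i)-n\int F\,d\varsigma,\qquad H(w)=\sum_i\frac{l_i}{w-l_i},\qquad D=H-nm,\qquad I(w)=\sum_i\frac{l_i}{|w-l_i|^2}.$$

A smooth real function $g$ on $[0,\infty)$ is *admissible* if $|g^{(r)}|\le C_rd^{-r}$ for all $r\ge1$. For such $g$, let $\mathbb Q_g\propto e^{T_g}\mathbb P_0$, and let $\mathfrak p$ be its eigenvalue density. Put
$$\partial_F=\sum_il_iF(l_i)\partial_{l_i},\qquad\mathcal LF=\mathfrak p^{-1}\sum_i\partial_{l_i}\big(l_iF(l_i)\mathfrak p\big).$$
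Integration by parts under $\mathbb Q_g$ gives
$$\mathbb E[\Psi\,\mathcal LF]=-\mathbb E[\partial_F\Psi]\tag{5.3}$$
for smooth $\Psi$ that is bounded together with its gradient. The factor $l_i$ removes the boundary term at zero.

Take $F_w(x)=1/(w-x)$. Using $\sum_iF_w(l_i)=(H+N)/w$, direct differentiation gives
$$2w\,\mathcal LF_w=H^2-n(w-1-c)H+np-wH'+2wH_g,\qquad H_g=\sum_i\frac{l_ig'(l_i)}{w-l_i}.$$
The quadratic in $H$ has roots $nm$ and $n(m+\Delta)$. Therefore
$$2w\,\mathcal LF_w=D(D-n\Delta)-wH'+2wH_g.\tag{5.4}$$

**Lemma 5.1.** *Let $g$ be admissible, $\phi^2\le\ell\le C$, $|w-b|\le C\ell$ and $\eta=|\operatorname{Im}w|>0$. Then, under $\mathbb Q_g$,*
$$\|D(w)\|_2\le C(\ell/\eta)^2\phi^{-1/2}\ell^{-3/4},\qquad\|I(w_0)\|_2\le Cn/\phi .$$

*Proof.* Assume $\operatorname{Im}w>0$. Put $\Pi=D(D-n\Delta)$, $Z=|D|+n|\Delta|$ and $t=\operatorname{Im}\Delta/|\Delta|$. Concavity of the sine on $[0,\pi]$ gives $t\ge\eta/(2|w-b|)$.

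We have $\operatorname{Im}H\le0$, $\operatorname{Im}m\le0$ and $\operatorname{Im}\Delta=\eta-2\operatorname{Im}m$. Hence
$$|D-n\Delta|\ge n\operatorname{Im}(m+\Delta)\ge nt|\Delta|/2 .$$
Since $Z\le|D-n\Delta|+2n|\Delta|$, it follows that $|\Pi|\ge t|D|Z/5$.

Next, with $I=I(w)$,
$$|H'|\le I=\frac{|\operatorname{Im}H|}\eta\le\frac Z\eta,\qquad|H_g|\le C\sqrt{I\,I(w_0)},\qquad|\partial_{F_w}\overline\Pi|\le\frac{CZI}\eta .$$
Apply (5.3) and (5.4) with $\Psi=\overline\Pi$. After absorbing the factor $\|\Pi\|_2$ by Cauchy–Schwarz, we get
$$\|\Pi\|_2^2\le C\big(\eta^{-2}\|Z\|_2^2+\eta^{-1}\|Z\|_2\|I(w_0)\|_2\big).$$
As $Z$ is an increasing function of $|D|$, we have $\mathbb E[|D|^2Z^2]\ge\|D\|_2^2\|Z\|_2^2$. Thus
$$t^2\|D\|_2^2\le C\big(\eta^{-2}+\eta^{-1}\|I(w_0)\|_2/\|Z\|_2\big).$$

At $w=w_0$ we have $t\ge1/2$ and $I(w_0)\le Z/\phi^2$. So $\|D(w_0)\|_2\le C\phi^{-2}$, whence $\|Z\|_2\le Cn\phi$ and $\|I(w_0)\|_2\le Cn/\phi$.

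For general $w$, use $Z\ge n|\Delta|\ge n\sqrt\eta/C$ to obtain
$$\|D\|_2\le C(\ell/\eta)\big(\eta^{-1}+\phi^{-1/2}\eta^{-3/4}\big).$$
The claim follows because $\ell\ge\phi^2$ and $\eta\le C\ell$. ∎

A *symbol of order $j$* is a smooth function on $[0,\infty)$, supported in $[0,C]$, with $|F^{(r)}|\le C_rd^{-j-r}$ for all $r\ge0$. Define
$$\Xi F(x)=\tfrac12(1+c-x)F(x)+\int\frac{F(x)-F(x')}{x-x'}\,\varsigma(dx').$$

**Lemma 5.2.** *Let $g$ be admissible. The following hold under $\mathbb Q_g$.*

*(i) If $F$ is a symbol of order $0$, then $\|\langle F\rangle\|_2\le C\phi^{-1/2}$. The bound improves to $C$ if $F$ is supported in $\{|x-b|\le C\phi^2\}$. If $F$ has order $1$, then $\|\langle F\rangle\|_2\le C\phi^{-2}$.*

*(ii) If $F$ has order $0$, then*
$$n^{-1}\mathcal LF=\Lambda_F+M_F+e_F .$$
*Here $\Lambda_F-T_{\Xi F}$ and $M_F$ are non-random, and*
$$\|\Lambda_F\|_2\le C\phi^{-1/2},\qquad|M_F|\le C,\qquad\|e_F\|_1\le C/(n\phi^2).$$

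*Proof.* Extend $F$ to $\mathbb R$, with support in $[-1,C]$ and the same bounds on its first eight derivatives. A dyadic partition of unity gives $F=\sum_\ell\ell^{-j}F_\ell$, where $\ell=2^i\phi^2\le C$, the piece $F_\ell$ is supported in $\{|x-b|\le C\ell\}$, and $|F_\ell^{(r)}|\le C\ell^{-r}$.

Extend $F_\ell$ to $\mathbb C$ by its Taylor polynomial of degree seven in the imaginary direction, cut off smoothly at height $\ell$. The Cauchy–Pompeiu (Helffer–Sjöstrand) formula gives
$$F_\ell(x)=\int\frac{\mu_\ell(dw)}{w-x},\qquad\int\Big(\frac{\ell}{|\operatorname{Im}w|}\Big)^7|\mu_\ell|(dw)\le C\ell,\tag{5.5}$$
with $\mu_\ell$ supported in $\{|w-b|\le C\ell\}$. By Lemma 5.1, $\|\langle F_\ell\rangle\|_2\le C\phi^{-1/2}\ell^{1/4}$. Summing over $\ell$ proves (i).

For (ii), integrate (5.4), divided by $2nw$, against $\mu=\sum_\ell\mu_\ell$. This gives
$$\frac{\mathcal LF}n=-\int\frac{\Delta D}{2w}\,d\mu+\int\frac{D^2}{2nw}\,d\mu+\frac1n\sum_il_i\big(\tfrac12F'+Fg'\big)(l_i).$$
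On the support of $\mu_\ell$ we have $|w|^{-1}\le C\ell/|\operatorname{Im}w|$ and $|\Delta|\le C\sqrt\ell$.

Call the first term $\Lambda_F$. Its $L^2$ norm is at most $C\phi^{-1/2}\sum_\ell\ell^{3/4}\le C\phi^{-1/2}$. Since
$$\Xi F_w(x)=\frac12-\frac{\Delta(w)}{2(w-x)},$$
it differs from $T_{\Xi F}$ by a constant.

The second term has $L^1$ norm at most $C(n\phi)^{-1}\sum_\ell\ell^{-1/2}\le C/(n\phi^2)$. In the third term, $\tfrac12F'+Fg'$ is a symbol of order $1$. Let $M_F$ be its integral against $\varsigma$, which is bounded because $\int d(x)^{-1}\varsigma(dx)\le C$. Part (i) bounds the remainder. ∎

Approximating indicators by smooth functions, and using Lemma 5.2(i), (5.1) and (5.2), we obtain for each fixed $y_0>0$
$$\#\{i:y(l_i)>-y_0\}=\big(y_0^{3/2}+o_P(1)\big)q\quad\text{under }\mathbb P_0.\tag{5.6}$$

For $y,y'<0$, put
$$\kappa(y,y')=\frac1{\pi^2}\log\frac{\sqrt{-y}+\sqrt{-y'}}{|\sqrt{-y}-\sqrt{-y'}|},\qquad v(f)=\iint_{(-\infty,0)^2}\kappa(y,y')f'(y)f'(y')\,dy\,dy'.$$
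For functions vanishing to the left of $-2$, the form $v$ is continuous with respect to $f'\in L^{3/2}(-2,0)$, because $\kappa\in L^3((-2,0)^2)$.

**Lemma 5.3.** *Let $f_n\to f$ in $C_c^\infty(\mathbb R)$ and $T=\sum_if_n(y(l_i))$. For every real $t$,*
$$\log\mathbb E_0\,e^{t(T-\mathbb E_0T)}\to t^2v(f)/2 .$$

*Proof.* Let $\mathbb E_t$ denote expectation under $\mathbb Q_g$ with the admissible function $g=t\,f_n\circ y$. Write $f_n(y')=\int\mu_n(dy)/(y-y')$ as in (5.5), at scale one. The densities of $\mu_n$ converge to that of the corresponding measure $\mu$ for $f$. Up to a constant,
$$T=\int D_*\,d\mu_n,\qquad D_*(y)=\sqrt c\,\phi^2D(w)/w,\quad w=x(y).$$
Lemma 5.1 gives $\|D_*(y)\|_2\le C|\operatorname{Im}y|^{-2}$ for bounded $y$ and $t$.

Fix a non-real $y$. Taking $\Psi=1$ in (5.3) gives
$$n\Delta\,\mathbb E_tD=\mathbb E_t\big[D^2-wH'+2wH_g\big].$$
Each of $D^2$, $H'-nm'$ and $H_g-n\int g'(x)(w-x)^{-1}\varsigma(dx)$ is $O(\phi^{-4})$ in $L^1$. This follows from Lemma 5.1, Cauchy's estimate and Lemma 5.2(i), respectively. Since $n\phi^3\to\infty$, (5.2) yields
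$$\mathbb E_tD_*(y)-\mathbb E_0D_*(y)\to\frac t{\pi\sqrt y}\int_{-\infty}^0\frac{f'(y')\sqrt{-y'}}{y-y'}\,dy'.$$

Substituting $y''=-s^2$ and integrating by parts shows that
$$\int_{-\infty}^0\frac{\kappa(y',y'')}{(y-y'')^2}\,dy''=\frac{\sqrt{-y'}}{\pi\sqrt y\,(y-y')}.$$
Also $\int(y-y'')^{-2}\mu(dy)=f'(y'')$. Dominated convergence and Fubini's theorem now give $\mathbb E_tT-\mathbb E_0T\to t\,v(f)$, boundedly for $t$ in compact sets. The left side is the derivative of $\log\mathbb E_0e^{t(T-\mathbb E_0T)}$, so it remains to integrate in $t$. ∎

**Lemma 5.4.** *We have $v(f_\beta)=J(\beta)=\sigma^2$ and $J(0)\le\sigma^2+\frac12\log2$. Moreover,*
$$\int G_\beta'\,\xi_\alpha=J(\max(\alpha,0))\qquad\text{for all }\alpha\in[-\infty,\infty).$$

*Proof.* Under $y=-s^2$, the measure $f_\beta'(y)\,dy$ on $(-1,0)$ becomes
$$\frac{\sqrt{1+\beta^2}\;s\,ds}{\sqrt{1-s^2}\,(\beta^2+s^2)},$$
and $\xi_\alpha=\pi^{-1}\arctan(s/\alpha)$ for $\alpha>0$. We use partial fractions together with
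$$\int_0^1\frac{ds}{\sqrt{1-s^2}\,(\alpha^2+s^2)}=\frac\pi{2\alpha\sqrt{1+\alpha^2}},\qquad\mathrm{p.v.}\!\int_0^1\frac{ds'}{\sqrt{1-s'^2}\,(s'^2-s^2)}=0 .$$
First,
$$\frac{\partial}{\partial\alpha}\int_{-1}^0f_\beta'\,\xi_\alpha=-\frac{\sqrt{1+\beta^2}}{2(\alpha^2-\beta^2)}\Big(\frac\alpha{\sqrt{1+\alpha^2}}-\frac\beta{\sqrt{1+\beta^2}}\Big)=J'(\alpha).$$
Both the integral and $J$ vanish as $\alpha\to\infty$, so they are equal for $\alpha\ge0$.

If $\alpha<0$, then $\xi_\alpha=1-\xi_{|\alpha|}$ on $(-\infty,0)$, and $\xi_\alpha=\mathbf 1\{y<\alpha^2\}$ on $(0,\infty)$. Hence $\int G_\beta'\xi_\alpha=G_\beta(\alpha^2)-J(|\alpha|)=J(0)$.

Second, for $0<s<1$,
$$\frac{\partial}{\partial s}\int_{-1}^0\kappa(-s^2,y')f_\beta'(y')\,dy'=\frac\beta{\pi(\beta^2+s^2)} .$$
The integral vanishes at $s=0$, so it equals $\xi_\beta(-s^2)$. Thus $v(f_\beta)=\int f_\beta'\xi_\beta=J(\beta)=\sigma^2$.

Finally, $J(0)-J(\beta)=\frac12\log\big(1+(1+\beta^2)^{-1/2}\big)\le\frac12\log2$. ∎

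Now take $\tau=1$ and write $\mathbf S=\boldsymbol\Sigma^{1/2}\mathbf S^0\boldsymbol\Sigma^{1/2}$, where $\mathbf S^0$ has law $\mathbb P_0$ and eigenvalues $l_i^0$. Interlacing gives $l_i\ge l_i^0\ge l_{i+k}$. Therefore
$$\xi^{(n)}(y):=\#\{i:y(l_i)>y\}-\#\{i:y(l_i^0)>y\}\in[0,k].$$

**Lemma 5.5.** *Let $k$ be fixed, and suppose that*
$$\phi^{-1}\Big(\frac{\sqrt c}{\lambda_j-1}-1\Big)\to\alpha_j\in[-\infty,\infty),\qquad j\le k.$$
*Then $\int\varphi\,\xi^{(n)}\to\sum_j\int\varphi\,\xi_{\alpha_j}$ in probability for every $\varphi\in L^1(\mathbb R)$. Also, for $y>0$ different from every $\alpha_j^2$,*
$$\#\{i:y(l_i)>y\}\to\#\{j:\alpha_j<-\sqrt y\}\quad\text{in probability}.\tag{5.7}$$

*Proof.* Write $\boldsymbol\Sigma=\mathbf I+\mathbf{VEV}^T$, where $\mathbf E=\operatorname{diag}(\lambda_j-1)$ and $\mathbf V^T\mathbf V=\mathbf I_k$. Let $\mathbf M(w)=\mathbf V^T\mathbf S^0(w-\mathbf S^0)^{-1}\mathbf V$. Then
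$$\det(w-\mathbf S)=\det(w-\mathbf S^0)\,\det\mathbf E\,\det(\mathbf E^{-1}-\mathbf M(w)).$$
For $w=x(y)$ in the upper half-plane, $\mathbf E^{-1}-\mathbf M$ has positive definite imaginary part. Define its $\arg\det$ as the sum of the arguments of its eigenvalues, each taken in $(0,\pi)$. Then
$$\int\frac{\operatorname{Im}y}{|y-y'|^2}\,\xi^{(n)}(y')\,dy'=\arg\det(\mathbf E^{-1}-\mathbf M(w)).$$
Indeed, both sides are continuous, agree modulo $2\pi$, and vanish as $w\to\mathrm i\infty$.

Fix $y$. The eigenvectors of $\mathbf S^0$ are Haar distributed and independent of its eigenvalues. Given the eigenvalues, $\mathbf M$ therefore has mean $p^{-1}H(w)\mathbf I$, where $H$ refers to $\mathbf S^0$. Its entries have conditional variance at most
$$Cp^{-2}\sum_i\frac{(l_i^0)^2}{|w-l_i^0|^2}\le Cp^{-2}\,l_1^0\,I(w_0)=O_P\big((n\phi)^{-1}\big)=o_P(\phi^2).$$
By Lemma 5.1 and (5.2), $\mathbf M=c^{-1/2}(1-\phi\sqrt y)\mathbf I+o_P(\phi)$.

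So $\sqrt c\,\phi^{-1}(\mathbf E^{-1}-\mathbf M)$ is, up to $o_P(1)$, a diagonal matrix with entries tending to $\alpha_j+\sqrt y$. That diagonal matrix has a bounded inverse. Factoring it out shows that $\arg\det$ tends to $\sum_j\arg(\alpha_j+\sqrt y)$, where the argument is $\pi$ if $\alpha_j=-\infty$.

The function $\arg(\alpha+\sqrt y)$ is bounded and harmonic, with boundary values $\pi\xi_\alpha$. This proves the first claim when $\varphi$ is a Poisson kernel. These kernels span a dense subspace of $L^1$, and $0\le\xi^{(n)}\le k$, so the claim holds for every $\varphi$.

For $y>y(l_1^0)$, the function $\xi^{(n)}$ equals the monotone function on the left of (5.7). Hence (5.7) follows from the first claim and (5.1). ∎

### 5.2 Proof of the upper bound in Theorem 3.3

Fix $\varepsilon>0$. Choose $G$ with $G(-1)=0$, $G'\in C_c^\infty(-1,\infty)$ and
$$\|G'-G_\beta'\|_{L^1(\mathbb R)}+\|G'-G_\beta'\|_{L^{3/2}(-1,0)}\le\varepsilon .$$
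The rule (3.3) is scale invariant, so we may take $\tau=1$. Consider any sequence in $\mathcal C_n(\delta_n)$. After passing to a subsequence, $k$ is constant and the limits $\alpha_j\in[-\infty,\beta]$ of Lemma 5.5 exist.

By interlacing,
$$\operatorname{tr}\mathbf S^0-Kl_1^0\le(p-K)\bar l_K\le\operatorname{tr}\mathbf S^0 .$$
Since $\operatorname{tr}\mathbf S^0=p+O_P(1)$, we get $\bar l_K=1+O_P(1/n)$, however large the spikes are.

Define $\hat G$ by $\hat G(y(l))=G(y(l/\bar l_K))$. It is $G$ composed with a random affine map, which differs from the identity by $O_P(1/(n\phi^2))$ on bounded sets. In particular, $\|\hat G'-G'\|_{L^1}\to0$ in probability.

The function $G$ vanishes to the left of some point larger than $-1$. By (5.6) and interlacing, the indices $i>q$ would thus contribute nothing to $W$, with probability tending to one. On this event,
$$W=\sum_i\hat G(y(l_i^0))+\int\hat G'\,\xi^{(n)} .$$
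Replacing $\hat G$ by $G$ in the sum costs $O_P(q/(n\phi^2))=O_P(\phi)$. By (5.1), we may also cut $G$ off smoothly to the right of $1$ in that sum. Lemmas 5.3 and 5.5 then give
$$W-\mathrm{med}_n\Rightarrow N\Big(\sum_{j\le k}\int G'\xi_{\alpha_j},\ v(G)\Big).$$
Here the case $k=0$ shows that centring by the null median is asymptotically the same as the centring in Lemma 5.3.

By Lemma 5.4, the limiting mean lies within $K\varepsilon$ of $[k\sigma^2,\ k\sigma^2+\frac k2\log2]$. Also $v(G)\to\sigma^2$ as $\varepsilon\to0$. Up to terms that vanish with $\varepsilon$:

- Underestimation requires $k\ge1$, and has limiting probability at most $\Phi(-\sigma/2)$.
- Overestimation requires $k\le K-1$, and has limiting probability at most $\Phi\big(-\sigma/2+k\log2/(2\sigma)\big)$.

When $K=1$, only one of the two errors is possible for each $k$. Letting $\varepsilon\to0$ proves the upper bound. ∎

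### 5.3 Proof of the lower bound in Theorem 3.3

Let $q\to\infty$ with $q=o(p)$. For the construction, fix arbitrary $\beta>0$ and $\varepsilon\in(0,1/2)$. Constants may depend on both. Put
$$h=\sqrt c\,(1-\beta\phi),\qquad z=(1+h)(1+c/h),\qquad z_1=x(\beta^2/2).$$
Then $m(z)=h$ and $y(z)\to\beta^2$. Let $\chi$ be a fixed smooth function of $y(x)$, equal to $1$ for $y\le\beta^2/2$ and to $0$ for $y\ge3\beta^2/4$.

Let $\varrho$ be a smooth probability density supported in $[1,2]$, and put $\gamma_t=x(-1-\varepsilon t)$. Define
$$B(x)=\int\sqrt{\frac{(\gamma_t-x)_+}{|b-x|}}\,\varrho(t)\,dt,\qquad\Theta(x)=\int\sqrt{(x-\gamma_t)_+|x-a|}\,\varrho(t)\,dt,$$
with $B(b)=0$. For $x<z$, define
$$U(x)=\int_z^\infty\frac{du}{\Theta(u)(u-x)}.$$
Finally, let
$$\rho=\frac{\int BU\,d\varsigma}{\int B\,d\varsigma},\qquad\omega=B\,(\rho-U),\qquad f=\tfrac12\chi\,\Theta\,(U-\rho).$$
The functions $\omega$ and $f$ are extended by zero to $x\ge z$. Both $B$ and $\omega$ vanish on $[\gamma_1,\infty)$, and $\int\omega\,d\varsigma=0$.

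**Lemma 5.6.** *(i) We have $0\le\rho\le C$, and $B$ and $\phi\omega$ are symbols of order $0$.*

*(ii) On $[0,z_1]$,*
$$f(x)+\Xi\omega(x)=-\tfrac12\log(z-x)-\tfrac12\rho x+\text{const}.$$

*(iii) The functions $f+t\,\Xi\omega$ are admissible, uniformly in $t\in[0,1]$.*

*(iv) As $n\to\infty$, $f\circ x$ converges in $C_c^\infty$ to a function $f^\varepsilon$. Moreover, $v(f^\varepsilon)\to\sigma(\beta)^2$ as $\varepsilon\to0$.*

*Proof.* (i) The averaging over $t$ smooths the square root at scale $\phi^2$, and $b-x\asymp d(x)$ on the support of $B$. So $B$ is a symbol of order $0$.

For $u\ge z$ and $0\le x\le x(3\beta^2/4)$, we have $\Theta(u)\ge\sqrt{u-b}/C$ and $u-x\ge(u-b+d(x))/C$. Hence $|U^{(r)}|\le C_rd^{-1/2-r}$ for these $x$. The density of $\varsigma$ is at most $Cd^{1/2}$, and $\int B\,d\varsigma=c+o(1)$. This proves (i).

(ii) For $\gamma\in(a,b]$, let $\varsigma_\gamma$ have density $(2\pi)^{-1}\sqrt{(\gamma-x)(x-a)}$ on $[a,\gamma]$. Its principal value Stieltjes transform is
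$$\tfrac12\Big(x-\frac{a+\gamma}2\Big)-\tfrac12\operatorname{sgn}(x-a)\sqrt{\big((x-a)(x-\gamma)\big)_+}.$$
The function $B_\gamma=\sqrt{(\gamma-x)_+/|b-x|}$ satisfies $B_\gamma\varsigma=\varsigma_\gamma$. Apply the formula to $\varsigma=\varsigma_b$ and to $\varsigma_\gamma$. In each of the ranges $x<a$, $a<x<\gamma$ and $x>\gamma$, we find
$$\Xi B_\gamma(x)=\tfrac12\Big(\sqrt{(x-\gamma)_+|x-a|}-x+\frac{a+\gamma}2\Big).$$
Averaging over $\gamma=\gamma_t$ gives $\Xi B=\frac12(\Theta-x)+\text{const}$.

For $u\ge z$ we have $B(u)=0$, and the definition of $\Xi$ gives
$$\Xi\Big(\frac B{u-\cdot}\Big)(x)=\frac{\Xi B(x)-\Xi B(u)}{u-x}=\frac12+\frac{\Theta(x)-\Theta(u)}{2(u-x)}.$$
Divide by $\Theta(u)$ and integrate over $u\ge z$. The integral converges because $\Theta(u)=u+O(1)$ at infinity. We obtain
$$\Xi(BU)=\tfrac12\Theta U+\tfrac12\log(z-x)+\text{const}\qquad(x<z).$$
Combining the formulas for $\Xi B$ and $\Xi(BU)$ proves (ii).

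(iv) Put $\vartheta_\varepsilon(y)=\int\sqrt{(y+1+\varepsilon t)_+}\,\varrho(t)\,dt$. Then
$$\Theta(x(y))=2\sqrt c\,\phi\,\vartheta_\varepsilon(y)\sqrt{\frac{|x(y)-a|}{b-a}} .$$
By dominated convergence, $f\circ x$ and all its derivatives converge uniformly, with limit
$$f^\varepsilon(y)=\frac12\chi(x(y))\,\vartheta_\varepsilon(y)\int_{\beta^2}^\infty\frac{dy'}{\vartheta_\varepsilon(y')(y'-y)} .$$
With $\vartheta_0=\sqrt{(1+y)_+}$ in place of $\vartheta_\varepsilon$, this expression equals $f_\beta(y)$ for $y\le0$. As $\varepsilon\to0$, we have $\vartheta_\varepsilon'\to\vartheta_0'$ in $L^{3/2}(-2,0)$, and hence $(f^\varepsilon)'\to f_\beta'$ in that space. Now apply Lemma 5.4.

(iii) The function $f$ is admissible by (iv). On $[0,z_1]$, the bounds for $\Xi\omega$ follow from (ii). For $x\ge b$,
$$\Xi\omega(x)=-\int\frac{\omega(x')}{x-x'}\,\varsigma(dx').$$
Here $|\omega|\varsigma$ has a bounded density supported in $[a,\gamma_1]$, and $x-\gamma_1\ge d(x)/C$. Differentiating gives the required bounds. ∎

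Write $\mathbb Q^t=\mathbb Q_{f+t\Xi\omega}$. Let $\mathcal F$ be the σ-field generated by $\operatorname{tr}\mathbf S$ and the eigenvalues larger than $\gamma_1$. The next lemma is the key step.

**Lemma 5.7.** *We have $\sup_{E\in\mathcal F}|\mathbb Q^1(E)-\mathbb Q^0(E)|\le C/q$.*

*Proof.* Put $A_B=n^{-1}\sum_il_iB(l_i)$ and $A_\omega=n^{-1}\sum_il_i\omega(l_i)$. The vector field $A_B\partial_\omega-A_\omega\partial_B$ annihilates $\operatorname{tr}\mathbf S$. It also annihilates $T_\varphi$ for every $\varphi\in C_c^\infty(\gamma_1,\infty)$.

Let $\psi$ be a smooth, compactly supported function of finitely many of these statistics. Apply (5.3) under $\mathbb Q^t$, with $\Psi=\psi A_B$, $F=\omega$, and then with $\Psi=\psi A_\omega$, $F=B$. Subtracting gives
$$\mathbb E\Big[\psi\Big(A_B\mathcal L\omega-A_\omega\mathcal LB+\frac1n\sum_il_i^2(\omega B'-B\omega')(l_i)\Big)\Big]=0.\tag{5.8}$$
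These statistics generate $\mathcal F$. By the monotone class theorem, (5.8) holds for every bounded $\mathcal F$-measurable $\psi$.

The last term in the bracket is at most $C\phi^{-3}$ in absolute value. Put $A_0=\int B\,d\varsigma$. We have the deterministic bounds $|A_B|\le C$ and $|A_\omega|\le C/\phi$. Since $\int\omega\,d\varsigma=0$, Lemma 5.2(i) gives
$$\|A_B-A_0\|_2\le C\phi^{-1/2}/n,\qquad\|A_\omega\|_2\le C\phi^{-3/2}/n .$$
Lemma 5.2(ii), applied to $B$ and to $\phi\omega$, gives
$$\|\Lambda_B+M_B\|_2\le C\phi^{-1/2},\qquad\|\Lambda_\omega+M_\omega\|_2\le C\phi^{-3/2},$$
$$\|e_B\|_1\le\frac C{n\phi^2},\qquad\|e_\omega\|_1\le\frac C{n\phi^3}.$$
Thus the bracket in (5.8), divided by $n$, equals $A_0(\Lambda_\omega+M_\omega)$ up to an $L^1$ error of at most $C/(n\phi^3)\le C/q$.

Take $\psi=\mathbf 1_E-\mathbb Q^t(E)$. As $\Lambda_\omega-T_{\Xi\omega}$ is constant and $A_0$ is bounded below,
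$$\Big|\frac d{dt}\mathbb Q^t(E)\Big|=\big|\operatorname{Cov}_{\mathbb Q^t}(\mathbf 1_E,T_{\Xi\omega})\big|\le C/q .$$
Integrating over $t\in[0,1]$ finishes the proof. ∎

By Lemmas 5.3 and 5.6(iv), under $\mathbb P_0$,
$$\log\frac{d\mathbb Q^0}{d\mathbb P_0}\Rightarrow N\big(-v(f^\varepsilon)/2,\ v(f^\varepsilon)\big).$$
So $\mathbb Q^0$ is contiguous to $\mathbb P_0$, and
$$\int\min(d\mathbb P_0,d\mathbb Q^0)\to2\pi_\varepsilon,\qquad\pi_\varepsilon:=\Phi\big(-\tfrac12\sqrt{v(f^\varepsilon)}\big).$$

Let $\mathcal B=\{l_1\le z_1\}$ and $\mathcal E=\mathcal B\cap\{l_q>\gamma_1\}$. The event $\mathcal E$ belongs to $\mathcal F$. Its probability tends to one under $\mathbb P_0$ by (5.1) and (5.6), under $\mathbb Q^0$ by contiguity, and under $\mathbb Q^1$ by Lemma 5.7.

On $\mathcal E$, every rule of depth $q$ is $\mathcal F$-measurable. Therefore, uniformly over such rules,
$$\mathbb P_0(\hat k\ne0)+\mathbb Q^1(\hat k\ne1)\ge2\pi_\varepsilon-o(1).\tag{5.9}$$

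It remains to relate $\mathbb Q^1$ to spiked models. Let $\widetilde{\mathbb Q}$ be the law of the data and an auxiliary vector $\mathbf u\in\mathbb R^p$, with Lebesgue density proportional to
$$\mathbf 1_{\mathcal B}\exp\Big(-\frac{n+\rho}2\operatorname{tr}\mathbf S-\frac12\mathbf u^T(z-\mathbf S)\mathbf u\Big).$$
For $0<|\mathbf u|^2<n+\rho$, let $\mathbb P_{\mathbf u}$ be the Gaussian model with $\boldsymbol\Sigma^{-1}=n^{-1}\big((n+\rho)\mathbf I-\mathbf{uu}^T\big)$. It has noise level $n/(n+\rho)\le1$ and a single spike
$$\lambda(\mathbf u)=\Big(1-\frac{|\mathbf u|^2}{n+\rho}\Big)^{-1}.$$

**Lemma 5.8.** *The following hold under $\widetilde{\mathbb Q}$.*

*(i) The spectrum has law $\mathbb Q^1(\cdot\mid\mathcal B)$. Given $\mathbf u$ with $0<|\mathbf u|^2<n+\rho$, the data have law $\mathbb P_{\mathbf u}(\cdot\mid\mathcal B)$.*

*(ii) Given the data, $\mathbf u\sim N(0,(z-\mathbf S)^{-1})$. The conditional mean of $|\mathbf u|^2$ is $nh/(1+h)+o_P(n\phi)$, and its conditional standard deviation is $o_P(n\phi)$. Consequently $\lambda(\mathbf u)=1+h+o_P(\phi)$.*

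*Moreover, $\mathbb P_{\mathbf u}(\mathcal B)\to1$ uniformly over $\lambda(\mathbf u)\le1+\sqrt c\,(1+\beta\phi/2)$.*

*Proof.* Integrating out $\mathbf u$ produces the factor $\det(z-\mathbf S)^{-1/2}$. Together with Lemma 5.6(ii), this identifies the law of the spectrum. Both conditional laws can be read from the density.

The conditional mean of $|\mathbf u|^2$ is
$$\operatorname{tr}(z-\mathbf S)^{-1}=\frac{nh+p+D(z)}z=\frac{nh}{1+h}+\frac{D(z)}z .$$
On $\mathcal B$ we have $D(z)=\langle\chi/(z-\cdot)\rangle$, and $\chi/(z-\cdot)$ is a symbol of order $1$. So $D(z)=O_P(\phi^{-2})$ by Lemma 5.2(i). On $\mathcal B$, the conditional variance is
$$2\operatorname{tr}(z-\mathbf S)^{-2}\le C\big(p+I(w_0)\big)=O_P(n/\phi),$$
by Lemma 5.1. Conditioning on $\mathcal B$ does not affect these estimates, because $\mathbb Q^1(\mathcal B)\to1$. Since $n\phi^3\to\infty$, (ii) follows.

The largest sample eigenvalue is stochastically increasing in the spike and in the noise level. The last claim therefore follows from (5.7) with $\alpha_1=-\beta/2$ and $y=\beta^2/2$. ∎

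Let $R(\hat k)$ be the maximal error of a rule $\hat k$ of depth $q$ over $\mathcal C_n(\delta_n)$, and put
$$\mathcal U=\big\{\mathbf u:\ 0<|\mathbf u|^2<n+\rho,\ \ \delta_n\le\lambda(\mathbf u)-1-\sqrt c\le\sqrt c\,\beta\phi/2\big\}.$$
For $\mathbf u\in\mathcal U$, the model $\mathbb P_{\mathbf u}$ belongs to $\mathcal C_n(\delta_n)$. Lemma 5.8 and (5.9) give
$$\widetilde{\mathbb Q}(\hat k\ne1,\ \mathbf u\in\mathcal U)\le(1+o(1))R(\hat k),\qquad\widetilde{\mathbb Q}(\hat k\ne1)\ge2\pi_\varepsilon-R(\hat k)-o(1).\tag{5.10}$$

Now let $\delta_n=-(\beta_0+o(1))\sqrt c\,\phi$, and carry out the construction with $\beta<\beta_0$. By Lemma 5.8(ii), $\widetilde{\mathbb Q}(\mathbf u\in\mathcal U)\to1$. So (5.10) gives $\liminf R_n\ge\pi_\varepsilon$. Letting $\varepsilon\to0$ and then $\beta\uparrow\beta_0$ proves the lower bound in Theorem 3.3. ∎

### 5.4 Proofs of Theorem 3.1 and Corollary 3.2

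For bounded depth we need a lower bound slightly above the threshold.

**Lemma 5.9.** *If $q\to\infty$, $q=o(p)$ and $\delta_n\le\frac12\sqrt c\,\phi$, then $R_n(q,\delta_n)\ge e^{-Cq}$ for large $n$.*

*Proof.* By monotonicity, take $\delta_n=\frac12\sqrt c\,\phi$. Use the construction of Section 5.3 with $\beta=2$ and $\varepsilon=1/4$. Then $\mathbf u\in\mathcal U$ exactly when
$$\frac{|\mathbf u|^2-nh/(1+h)}{n\phi}$$
lies in an interval whose endpoints converge to two distinct positive constants.

By Lemma 5.8(ii), there is an event $\mathcal G\subset\mathcal E$, determined by the data, with $\widetilde{\mathbb Q}(\mathcal G)\to1$, on which the two $o_P(n\phi)$ terms of that lemma are uniformly $o(n\phi)$. On $\mathcal G$ we have $z-l_1\asymp\phi^2$.

Given data in $\mathcal G$, write
$$|\mathbf u|^2=\frac{\mathcal N^2}{z-l_1}+\mathcal R,$$
where $\mathcal N$ is standard normal and independent of $\mathcal R$. Since $\phi^{-2}=o(n\phi)$, Chebyshev's inequality gives $\mathcal R=nh/(1+h)+o(n\phi)$ with conditional probability at least $1/2$.

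It then suffices for $\mathbf u\in\mathcal U$ that $\mathcal N^2$ fall in a certain interval of length at least $q/C$ contained in $[0,Cq]$. Hence $\widetilde{\mathbb Q}(\mathbf u\in\mathcal U\mid\text{data})\ge e^{-Cq}$ on $\mathcal G$. By (5.10),
$$(1+o(1))R(\hat k)\ge e^{-Cq}\big(2\pi_\varepsilon-R(\hat k)-o(1)\big).$$
As $\pi_\varepsilon>0$ is fixed, the lemma follows after enlarging $C$. ∎

**Proof of Theorem 3.1(ii).** Suppose $\liminf\delta_n/\phi_n\ge0$. For every $\beta>0$, eventually $\delta_n\ge-\beta\sqrt c\,\phi_n$. So $\limsup R_n$ is at most the upper bound of Theorem 3.3, which tends to zero as $\beta\to0$.

Otherwise, $\delta_n\le-\beta\sqrt c\,\phi_n$ along a subsequence, for some $\beta>0$. Along that subsequence, $\liminf R_n\ge\Phi(-\sigma(\beta)/2)>0$. ∎

**Proof of Theorem 3.1(i).** Suppose $n^{1/3}\delta_n\to+\infty$. Take $\phi=\min(\delta_n/\sqrt c,\ n^{-1/4})$, define $y(\cdot)$ with this $\phi$, and let
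$$\hat k=\#\{i\le K:\ y(l_i/\bar l_K)>1/2\}.$$
This rule has depth $K$ and is scale invariant. Along any sequence in $\mathcal C_n(\delta_n)$ with $\tau=1$, all subsequential limits $\alpha_j$ are at most $-1$. Also $\bar l_K=1+O_P(1/n)$, as in Section 5.2. Applying (5.7) at $y=1/4$ and $y=3/4$ gives $\mathbb P(\hat k=k)\to1$.

Conversely, suppose that $r_n:=R_n(q_n,\delta_n)\to0$, while $\delta_n\le Cn^{-1/3}$ along a subsequence. Choose $q_n'\to\infty$ so slowly that $q_n'=o(p)$ and $q_n'=o(\log(1/r_n))$. Eventually $q_n'\ge q_n$, and along the subsequence Lemma 5.9 applies at depth $q_n'$. It gives
$$r_n\ge R_n(q_n',\delta_n)\ge e^{-Cq_n'},$$
which contradicts the choice of $q_n'$. ∎

**Proof of Corollary 3.2.** The rule $\tilde k=\mathbf 1\{\mathrm{IC}_1<\mathrm{IC}_0\}$ has depth one, and it equals $\hat k$ whenever $\hat k\in\{0,1\}$. So it is uniformly consistent over the members of $\mathcal C_n(\delta_n)$ with $k\le1$. Theorem 3.1(i) with $K=q=1$ gives $n^{1/3}\delta_n\to+\infty$. ∎
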